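# Logarithmically Many Aggregate Sensors Protect Planar Positive Systems with Unknown Weights against Multiple Non-Oscillating Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sensor detects a single zero-dynamics attack with a real nonnegative exponent on a stable irreducible positive system, whatever the weights. This paper studies $m$ simultaneous attacks of this kind at unknown nodes. Each sensor reads a nonnegative linear combination of the states and is designed from the interconnection digraph alone. We prove that $O(m^2\log n)$ such sensors protect every stable positive system on a planar digraph with $n$ nodes, without any connectivity or symmetry assumption. They also detect every non-decaying attack of arbitrary waveform under which each state deviation eventually keeps its sign. We then determine the minor-closed graph classes for which such a guarantee exists. The same bound holds if the class omits a shallow vortex grid. Otherwise two attacks already force $\Omega(n^{1/4})$ linear sensors. For 3-connected planar networks with two-way links, the optimal worst-case count is of order $m\log(2n/m)$, and $O(m/\varepsilon)$ single-node sensors detect every real-exponent attack that disturbs $\varepsilon n$ nodes.

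## 1. Introduction

Power grids, transport networks and other cyber-physical systems are monitored through far fewer channels than they have states. An adversary who controls some actuators can exploit this gap. A *zero-dynamics attack* excites an invariant zero, so that the state drifts while the measurements look normal [2, 3]. The defender must choose outputs that leave no such zero, usually without knowing where the adversary will act and often without an accurate model.

Chen, Wei, Chen, Sandberg, Johansson and Chen [1] showed that positivity removes both difficulties for one attack with a real exponent $s_0\ge0$. In a stable irreducible positive system, a single sensor succeeds for every attack location, every choice of weights and every network size. For multiple attacks they reduced the question to minors of the resolvent [1, Section 6], and left the design problem open. The obstacle is cancellation: the entries of the resolvent have a fixed sign, but its minors do not.

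Other work on multiple attacks treats the weights differently. The connectivity conditions of [2, 4, 5] hold for generic weights, and the allocation method of [6] uses their values. If the weights are known, a dimension count shows that $m+1$ generic linear outputs suffice. We ask for one output matrix that works for *all* weights. This also covers equilibria of nonlinear networks, whose effective weights depend on the attack. Cutting a planar network along small separators [7] gives such a design, but on a grid it costs order $\sqrt n$ sensors.

In this paper we show that for fixed $m$ the cost is only logarithmic on planar networks, directed or not. We also show that, among minor-closed classes, the sole obstruction is the family of shallow vortex grids. Thilikos and Wiederrecht [8] introduced these graphs and proved that they mark the tractability boundary for counting perfect matchings. We use their structure theorem to pass from surfaces to general classes.

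Our results have three restrictions. First, as in [1], attacks that oscillate forever are not covered. Second, detection means that the output is not identically zero, and no noise margin is claimed. Third, except in Theorem 4.5(1), a sensor may aggregate many states. Section 4.1 explains why complete protection with few sensors requires this.

Several ingredients have known origins. Counting nodal domains against Euler's formula comes from bounds on eigenvalue multiplicities [9, 10], and sign variation along a face underlies the theory of circular planar networks [11]. The exchange argument for a smallest set meeting a family of connected sets comes from the theory of brambles [12, 13]. We also use generic rank arguments in the style of [14] and the dyadic treatment of intervals from conflict-free coloring [15]. The main new step is Lemma 4.2, in which $O(m)$ measurements force an undetected attack to vanish on an entire balanced separator, however large.

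Section 2 collects preliminaries, and Section 3 describes undetectable attacks through their signs. Section 4 constructs the sensors, and Section 5 applies them to multi-agent systems. Section 6 proves the lower bounds and the dichotomy. Examples are given in Section 7, and Section 8 concludes.

## 2. Mathematical Preliminaries

### 2.1. Graphs

We follow [16] for minors, tree-decompositions and surfaces. For a vertex set $W$, let $N(W)$ be the set of its neighbors outside $W$. In a digraph, $N^-(W)$ is the set of vertices outside $W$ that send an arc into $W$. Unless it is called strong, connectivity refers to the underlying undirected graph. A digraph is *bidirectional* if the reverse of each arc is also an arc. Two sets *touch* if they intersect or are joined by an edge.

Let $a\ge1$ be an integer. A graph has *type $a$* if it has a tree-decomposition of adhesion at most $a$ in which every torso has Euler genus at most $a$ after the deletion of at most $a$ *apex* vertices. Subgraphs inherit the type, and planar graphs have type 1.

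The *shallow vortex grid* $\mathcal S_t$ is built from the Cartesian product of a cycle on $4t$ vertices and a path on $t$ vertices. Write its vertices as $(c,r)$, with $1\le c\le4t$ and $1\le r\le t$. For $i=1,\dots,t$, add the two crossing edges $(4i-3,1)(4i-1,1)$ and $(4i-2,1)(4i,1)$.

**Theorem 2.1** ([8, Theorem 7]). *For every $t$ there is an integer $a(t)$ such that every graph with no $\mathcal S_t$ minor has type $a(t)$.*

### 2.2. Nodal Domains and Sign Changes

A *nodal domain* of a real vector $z$ on a graph is a component of the subgraph induced by $\{v:z_v>0\}$ or by $\{v:z_v<0\}$. Sign changes of a sequence are counted after deleting its zeros.

**Lemma 2.2.** *Let $\Gamma$ have Euler genus at most $g$, and let $W$ be a nonempty connected set. There is an ordering of $N(W)$ such that, for every $p\ge1$ and every $z$ that vanishes on $W$ and has at most $p$ nodal domains:*

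1. *fewer than $2(p+g)$ zeros of $z$ in $N(W)$ have neighbors of both signs;*
2. *$z$ has fewer than $2(p+g)$ sign changes along $N(W)$.*

*Proof.* In an embedding of $\Gamma$, contract $W$ to a vertex $w$ and delete loops and parallel edges. Order $N(W)$ by the rotation at $w$.

(1) Suppose there are $r\ge1$ such zeros. Contract each nodal domain. At each of the $r$ zeros keep one edge to $w$, one to a positive domain and one to a negative domain. This gives a simple bipartite graph with $3r$ edges and at most $r+p+1$ vertices. Euler's formula yields $3r\le2(r+p+1)-4+2g$, that is, $r\le2(p+g)-2$.

(2) Let $v_0,\dots,v_r$ be a subsequence with alternating signs, and delete all other edges at $w$. For each $i\ge1$, put a new vertex in the angle between $wv_{i-1}$ and $wv_i$. Join it to $w$, $v_{i-1}$ and $v_i$, drawing the new edges alongside the old ones. Give the $r$ new vertices the value zero and apply (1). ∎

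The *moment test of order $r$* on a sequence $z_1,z_2,\dots$ consists of the $r$ functionals $\sum_i i^jz_i$, $0\le j<r$. Their coefficients are positive.

**Lemma 2.3.** *Suppose that $z$ has fewer than $r$ sign changes, as it does if it has at most $r$ nonzero entries. If the moment test of order $r$ vanishes, then $z=0$.*

*Proof.* There is a polynomial $q$ of degree less than $r$ with $q(i)z_i>0$ whenever $z_i\ne0$. The test gives $\sum_iq(i)z_i=0$. ∎

### 2.3. Matrices

For a loopless digraph $D$, let $\mathcal M(D)$ consist of the matrices $M$ such that $-M$ is Hurwitz, $M_{vu}<0$ for every arc $u\to v$, and all other off-diagonal entries vanish. These are the nonsingular M-matrices with digraph $D$.

We use the following standard facts [17]. Nonsingular M-matrices are preserved by taking principal submatrices and Schur complements, by adding a nonnegative diagonal matrix, and by positive diagonal scaling. The inverse is nonnegative, and $(M^{-1})_{vu}>0$ exactly when $v$ is reachable from $u$. If $L$ is a weighted Laplacian of $D$, that is, $(Lz)_v=\sum_{u\to v}w_{vu}(z_v-z_u)$ with all $w_{vu}>0$, then $L$ plus any positive diagonal matrix belongs to $\mathcal M(D)$.

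## 3. Undetectable Attacks

Consider a stable positive system on a digraph $D$ with vertex set $V$, $|V|=n$:

$$\dot x(t)=Ax(t)+Bd(t),\qquad y(t)=Cx(t),\qquad -A\in\mathcal M(D).\tag{3.1}$$

The columns of $B$ are at most $m$ distinct coordinate vectors, unknown to the defender. The state $x$ is the deviation from an unattacked trajectory, so its entries may have either sign. An attack is undetectable if $y\equiv0$.

For $s_0\ge0$, the attack $d(t)=-e^{s_0t}d_0$ produces the undetectable deviation $e^{s_0t}\zeta$ precisely when

$$(s_0I-A)\zeta+Bd_0=0,\qquad C\zeta=0.\tag{3.2}$$

As $A$ and $s_0$ vary, $s_0I-A$ ranges over $\mathcal M(D)$. This suggests the following definition.

**Definition 3.1.** A vector $x$ is an *$m$-profile* of $D$ if $Mx$ has at most $m$ nonzero entries for some $M\in\mathcal M(D)$. With such an $M$ fixed, the positions of these entries are the *sources* of $x$.

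A vertex $v$ is a *one-sided zero* of $x$ if $x_v=0$, some in-neighbor of $v$ is nonzero, and all nonzero in-neighbors have the same sign.

**Lemma 3.2.**

1. *Every nodal domain of a profile contains a source, and every one-sided zero is a source.*
2. *If a profile $x$ vanishes on $N^-(P)$, then $x_P$ is a profile of $D[P]$, and its sources are the sources of $x$ in $P$.*
3. *If $D$ is bidirectional, every vector with at most $m$ nodal domains and one-sided zeros in total is an $m$-profile.*

*Proof.* (1) Let $P$ be a positive domain. Since $x\le0$ on $N(P)$, we have $(Mx)_P\ge M_{PP}x_P$. If $(Mx)_P=0$, then $M_{PP}^{-1}\ge0$ gives $x_P\le0$, a contradiction. Negative domains are symmetric. At a one-sided zero $v$, the entry $(Mx)_v$ is a nonempty sum of terms of one sign.

(2) In this case $(Mx)_P=M_{PP}x_P$.

(3) Pick a root in each domain. Choose $z$ with the same signs as $x$ such that $|z|$ strictly decreases with the distance from the root within each domain. If $v$ is neither a root nor a one-sided zero, there are positive weights with

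$$\sum_{u\to v}w_{vu}(z_u-z_v)=z_v.$$

Indeed, if $z_v\ne0$, one of the differences has the sign of $z_v$. If $z_v=0$, the differences all vanish or take both signs. Give the remaining arcs weight one. Then $(I+L)z$ is supported on the roots and the one-sided zeros. Take $M=(I+L)\Delta$, where $\Delta$ is positive diagonal and $\Delta x=z$. ∎

## 4. Sensor Placement

### 4.1. Protection for All Weights

We call $C$ *$m$-successful* if its kernel contains no nonzero $m$-profile. By (3.2), this means that $C(s_0I-A)^{-1}B$ has full column rank for all admissible $A$ and $B$ and all $s_0\ge0$. This is the rank condition of [1, Section 6], required for all weights and attack locations at once.

Let $\sigma_m(D)$ be the least number of rows of an entrywise nonnegative $m$-successful matrix. Nonnegative rows lie in the dual of the positive cone, so (3.1) remains a positive system.

Single-node sensors cannot make this number small. The coordinate vector $e_v$ is an $m$-profile whenever $v$ has out-degree less than $m$. In a planar digraph with $m=12$, more than half of the nodes would therefore need their own sensor.

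Although success is defined by exponential attacks, it covers other waveforms.

**Proposition 4.0.** *Let $C$ be $m$-successful, and let $x(t)$ solve (3.1) with $d$ locally integrable and $y\equiv0$. If $x(t)$ eventually stays in one closed orthant, then it tends to zero exponentially.*

*Proof.* The trajectory lies in the largest controlled invariant subspace $\mathcal V\subseteq\ker C$, and there is a matrix $K$ with $(A+BK)\mathcal V\subseteq\mathcal V$ [18]. Let $A_0$ be the restriction of $A+BK$ to $\mathcal V$. It has no real eigenvalue $s_0\ge0$, since an eigenvector would satisfy (3.2).

If $0\ne Bu\in\mathcal V$, then $A_0^{-1}Bu$ would be a nonzero profile in $\ker C$. Hence $\mathcal V\cap\operatorname{Im}B=0$, and so $\dot x=A_0x$.

Suppose the trajectory is nonzero. The closed convex cone generated by its tail is pointed, solid in its span, and invariant under $e^{A_0t}$ for $t\ge0$. The spectral abscissa of $A_0$ on that span is therefore an eigenvalue [19], and must be negative. ∎

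### 4.2. Sensor Placement Strategy

Our main result is the following.

**Theorem 4.1.** *Let $D$ be a digraph on $n$ vertices whose underlying graph has type $a$. Then, for every $m\ge1$,*

$$\sigma_m(D)\le33\,a\,m^2(1+\log_2n).$$

The proof rests on two lemmas. For a given bound on the number of sources, we say that a matrix *clears* a set $X$ if every profile in its kernel vanishes on $X$.

**Lemma 4.2.** *Let $\Gamma$ be a connected graph of Euler genus at most $g$ on a vertex set $V$. Let $T$ be a digraph on $V$ whose underlying graph is contained in $\Gamma$. Suppose that certain nonempty subsets of $V$ are called heavy, in such a way that*

- *supersets of heavy sets are heavy;*
- *any two heavy sets touch in $\Gamma$;*
- *if two sets cover $V$, one of them is heavy.*

*Then, for the $p$-profiles of $T$ with $p\ge1$, a nonnegative matrix with at most $16(p+g)$ rows clears a set $X^*$ such that $\Gamma-X^*$ has no heavy component.*

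*Proof.* Put $k=2(p+g)$. Connectivity, nodal domains and $N$ refer to $\Gamma$, while strong connectivity and $N^-$ refer to $T$. Write $x^P$ for the vector that equals $x$ on $P$ and zero elsewhere. We repeatedly use the following step.

> $(*)$ If the rows chosen so far clear $N^-(P)$, and $W$ is a nonempty connected set disjoint from $P$, then $k$ more rows clear $N(W)\cap P$.

Indeed, $x^P$ has at most $p$ nodal domains by Lemma 3.2. By Lemma 2.2(2) it has fewer than $k$ sign changes along $N(W)$. The moment test of order $k$, applied to $x^P$ along $N(W)$, proves $(*)$.

Call a nonempty set $R$ a *ring* if $T[R]$ is strongly connected and $\Gamma-R$ has no heavy component. Any two rings intersect. To see this, suppose that $R$ and $R'$ are disjoint rings, and let $H$ be the component of $\Gamma-R$ containing $R'$. The set $V\setminus H$ is connected and avoids $R'$, so it lies in a component of $\Gamma-R'$. These two components cover $V$. One of them is then heavy, a contradiction.

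Let $X$ be a smallest set that meets every ring.

*Step 1: clearing $X$ with at most $5k+2$ rows.* If $|X|\le k+1$, read its entries. Otherwise every set of at most $k+1$ vertices is avoided by some ring.

Call $W$ *outer* if $|N^-(W)|\le k$ and every ring avoiding $N^-(W)$ also avoids $W$. The empty set is outer. Choose $W$ inclusion-maximal among the outer sets that are empty or connected. Since some ring avoids $N^-(W)$, we have $W\ne V$. Pick $v\in N(W)$, or any vertex $v$ if $W$ is empty, and put

$$S=N^-(W)\cup\{v\}.$$

The rings avoiding $S$ also avoid $W$, and they intersect pairwise. They therefore all lie in one component $H$ of $\Gamma-(W\cup S)$. Since $W\cup S$ is connected, so is $V\setminus H$.

Read the entries on $S$. Apply $(*)$ with $P=W$ and the connected set $H$. As $N(H)\subseteq W\cup S$, this clears $N(H)$. Then apply $(*)$ with $P=H$ and the connected set $V\setminus H$. This clears $N(V\setminus H)$. So far we have used at most $3k+1$ rows.

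Let $x$ be a $p$-profile in their kernel. Call a vertex *quiet* if $x^H$ vanishes there and at all its in-neighbors. Every vertex of $V\setminus H$ is quiet. Let $Z$ be the component of the quiet vertices that contains $V\setminus H$, and put $Y=N^-(Z)\subseteq H$.

Each vertex of $Y$ is a zero of $x^H$ and is not quiet, so it has a nonzero in-neighbor in $H$. Suppose that $b$ vertices of $Y$ are one-sided zeros of the profile $x_H$. By Lemma 3.2, $x^H$ has at most $p-b$ nodal domains. If it has none, $Y$ is empty. Otherwise Lemma 2.2(1), applied to $Z$, gives

$$|Y|\le b+2(p-b+g)\le k.$$

The set $Z$ is connected and strictly contains $W$, so it is not outer. Thus some ring avoiding $Y$ meets $Z$. A strongly connected set that meets $Z$ and avoids $N^-(Z)$ is contained in $Z$. Since rings intersect pairwise, *every* ring avoiding $Y$ is contained in $Z$.

It follows that every ring avoiding $S\cup Y$ lies in $Z\cap H$. Hence $(X\cap Z\cap H)\cup S\cup Y$ meets all rings, and the minimality of $X$ gives

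$$|X\setminus(Z\cap H)|\le|S|+|Y|\le2k+1.$$

The profile $x$ vanishes on $Z\cap H$, so $x_X$ has at most $2k+1$ nonzero entries. A moment test of order $2k+1$ now clears $X$. The sets $Z$ and $Y$ depend on $x$, but none of the rows does.

*Step 2: clearing a separator with $2k$ more rows.* If $\Gamma-X$ has no heavy component, take $X^*=X$. Otherwise list the strong components $Q_1,\dots,Q_r$ of $T-X$ so that all arcs between them go forward, and put $V_i=Q_i\cup\dots\cup Q_r$. Let $i$ be the largest index for which $\Gamma[V_i]$ has a heavy component, and call this component $W'$. The maximality of $i$ implies $Q_i\subseteq W'$.

No arc of $T-X$ leaves $W'$. Thus $P=V\setminus(X\cup W')$ satisfies $N^-(P)\subseteq X$. Since $X$ is already cleared, $(*)$ clears $N(W')$. In particular it clears $N^-(Q_i)$, because no arc goes from $V_{i+1}$ to $Q_i$.

The set $Q_i$ avoids $X$, so it is not a ring. Therefore $\Gamma-Q_i$ has a heavy component $H'$. As $N(H')\subseteq Q_i$, an application of $(*)$ with $P=Q_i$ clears $N(H')$.

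Take $X^*=N(W')\cup N(H')$. A heavy component of $\Gamma-X^*$ would touch both $W'$ and $H'$ while avoiding their neighborhoods. It would therefore lie in $W'\cap H'\subseteq V_{i+1}$, contrary to the choice of $i$. In total we have used at most $7k+2\le8k$ rows. ∎

**Lemma 4.3.** *Let $D$ have $n$ vertices and a connected underlying graph $G$ of type $a$. For the $m$-profiles of $D$, a nonnegative matrix with at most $33am$ rows clears a set whose deletion leaves only components with at most $n/2$ vertices.*

*Proof.* Choose a bag $U$ of the tree-decomposition such that every component of $G-U$ has at most $n/2$ vertices. Read the entries on the apex set $\Lambda$ of its torso. We are done unless $G-\Lambda$ has a component $G'$ with more than $n/2$ vertices. A profile that vanishes on $\Lambda$ restricts to an $m$-profile on $G'$, so we now work in $G'$.

Put $U'=U\cap V(G')$ and $O=V(G')\setminus U'$. Each component of $G[O]$ has at most $n/2$ vertices. Its neighbors in $U'$ form a nonempty subset of an adhesion set.

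Define $\Gamma$ on $U'$ by joining the ends of every path of $G'$ whose inner vertices lie in $O$. Define $T$ in the same way using directed paths. Then $\Gamma$ is a connected subgraph of the torso minus $\Lambda$, so its Euler genus is at most $a$.

If $Mx=f$ on $G'$, then

$$\bigl(M_{U'U'}-M_{U'O}M_{OO}^{-1}M_{OU'}\bigr)x_{U'}=f_{U'}-M_{U'O}M_{OO}^{-1}f_O.$$

The Schur complement belongs to $\mathcal M(T)$ by Section 2.3. Each nonzero entry of $f$ affects at most $a$ entries on the right. Hence $x_{U'}$ is an $am$-profile of $T$.

Fix a vertex $v_0$ of $G'$. Call a subset of $V(G')$ *large* if it contains more than half of the vertices of $G'$, or exactly half including $v_0$. Any two large sets intersect, and of two sets covering $V(G')$ one is large. For $W\subseteq U'$, let $\widehat W$ be the union of $W$ and the components of $G[O]$ adjacent to it. Declare $W$ heavy if $\widehat W$ is large. The three conditions of Lemma 4.2 hold; for the second, note that the neighbors in $U'$ of a component of $G[O]$ form a clique of $\Gamma$.

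That lemma clears a set $X^*$ with at most $16(am+a)$ rows. Every component of $G'-X^*$ is either a component of $G[O]$, or is contained in $\widehat W$ for a component $W$ of $\Gamma-X^*$. In both cases it has at most $n/2$ vertices. The number of rows is at most $a+16(am+a)\le33am$. ∎

*Proof of Theorem 4.1.* The *pieces of level zero* are the components of $D$. For a piece $H$ of level $\ell$, let $C_H$ and $X_H$ be the matrix and the cleared set given by Lemma 4.3. The components of $H-X_H$ are pieces of level $\ell+1$. Sizes at least halve at each level, so there are at most $1+\log_2n$ levels.

For each level, concatenate the vectors $C_Hx_H$ over its pieces, and apply one moment test of order $33am^2$. Let $C$ consist of all the resulting rows. It is nonnegative and depends only on $D$ and $m$.

Let $x$ be an $m$-profile with $Cx=0$, and assume inductively that $x$ vanishes outside the pieces of level $\ell$. These pieces are disjoint and pairwise nonadjacent. By Lemma 3.2(2), each $x_H$ is an $m$-profile, and $x_H=0$ unless $H$ contains a source. At most $m$ pieces contain one. The concatenated vector thus has at most $33am^2$ nonzero entries, and it vanishes by Lemma 2.3. Hence $x$ vanishes on every $X_H$ of this level. After the last level we obtain $x=0$. ∎

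Together with Theorem 2.1, this gives the following.

**Corollary 4.4.** *Every planar digraph satisfies $\sigma_m(D)\le33m^2(1+\log_2n)$. If the underlying graph has no $\mathcal S_t$ minor, the bound holds with an additional factor $a(t)$.*

### 4.3. Three-Connected Planar Networks

For well-connected networks with two-way links there is an explicit design that is linear in $m$ up to the logarithm.

**Theorem 4.5.** *Let $D$ be bidirectional, planar and 3-connected, and let $1\le m\le n$.*

1. *For $0<\varepsilon\le1$, there are at most $57m/\varepsilon$ nodes such that every $m$-profile vanishing on them has fewer than $\varepsilon n$ nonzero entries.*
2. *$\sigma_m(D)\le57m\,(1+\lceil\log_2(n/m)\rceil)$.*

*Proof.* Fix a plane embedding of the underlying graph $G$. The *probe* at a vertex $v$ consists of $v$ and two neighbors that are consecutive around $v$. By Barnette's theorem [20], every 3-connected planar graph has a spanning tree of maximum degree at most three. Root such a tree at a leaf, and list the vertices $v_1,\dots,v_n$ in depth-first order.

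Let $x\ne0$ be an $m$-profile. Call position $i$ *active* if $x$ does not vanish identically on the probe at $v_i$. We claim that the active positions form at most $19m$ intervals.

A *zero edge* is an edge with two zero ends. Group the zero edges into classes by joining any two that are consecutive around a common end. A class $Q$ with at least two edges is a *patch*. Let $\partial Q$ be the set of vertices incident both with an edge in $Q$ and with an edge outside $Q$.

Every vertex of $\partial Q$ has a nonzero neighbor, because some edge outside $Q$ is consecutive there to an edge in $Q$. Moreover, $|\partial Q|\ge3$. Indeed, either $\partial Q$ contains all ends of the edges in $Q$, or it separates one of them from the support of $x$.

Suppose there are $r$ patches, and put $Y=\bigcup_Q\partial Q$ and $e=\sum_Q|\partial Q|\ge3r$. Let $x$ have $p$ nodal domains and $b$ one-sided zeros, so that $p+b\le m$. For each patch, subdivide its edges, join the subdivision vertices of consecutive edges through their common angle, and contract these new vertices to one vertex. Contract each nodal domain as well.

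This yields a simple planar bipartite graph with $Y$ on one side and the patches and domains on the other. It has at least $e+2|Y|-b$ edges. Euler's formula gives

$$e+2|Y|-b\le2(|Y|+r+p).$$

Hence $e/3\le e-2r\le2m$, and $|Y|\le6m$.

For $v\notin Y$, the probe at $v$ vanishes exactly when all edges at $v$ belong to one patch. This property is constant on each component of $G-Y$. So if exactly one of the positions $i$ and $i+1$ is active, the depth-first walk from $v_i$ to $v_{i+1}$, ends included, meets $Y$. The whole walk visits each vertex at most three times, and each visit belongs to at most two such segments. There are therefore at most $36m$ changes of status, and at most $18m+1\le19m$ active intervals.

(1) Put $s=\lceil\varepsilon n/(19m)\rceil$ and measure the probes at the multiples of $s$. This takes at most $3n/s\le57m/\varepsilon$ nodes. If they all vanish, at most $19m(s-1)<\varepsilon n$ positions are active. Every nonzero vertex is at an active position.

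(2) For $\ell=0,\dots,\lceil\log_2(n/m)\rceil$, apply a moment test of order $57m$ to the concatenated probes at the multiples of $2^\ell$. Suppose all tests vanish. At the top level there are at most $m$ probes, so they vanish by Lemma 2.3. If no multiple of $2^{\ell+1}$ is active, each active interval contains at most one multiple of $2^\ell$. The test at level $\ell$ then involves at most $57m$ nonzero entries, so no multiple of $2^\ell$ is active. At $\ell=0$ this contradicts $x\ne0$. ∎

## 5. Multi-Agent Systems

Let $L$ be any weighted Laplacian of $D$. Consider the three protocols studied in [1], with attacks on the control inputs of at most $m$ agents:

$$\dot\xi=-L\xi+Bd,\qquad\ddot\xi=-L\xi-K\dot\xi+Bd,\qquad\ddot\xi=-L\xi-\rho L\dot\xi+Bd.\tag{5.1}$$

Here $K$ is positive diagonal, $\rho>0$, and the output is $y=C\xi$.

**Corollary 5.1.** *Let $C$ be $m$-successful for $D$, for instance one of the matrices in Theorem 4.1 or Theorem 4.5(2).*

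1. *None of the systems (5.1) has a real invariant zero $s_0>0$.*
2. *Let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Suppose that its Jacobian is everywhere a Metzler matrix with digraph $D$ and negative row sums. If $f(\bar x)=0$, $f(x)+Bd=0$ and $Cx=C\bar x$, then $x=\bar x$.*

*Proof.* (1) The position part of a zero direction is a nonzero vector in $\ker C$. It is mapped into $\operatorname{Im}B$ by $s_0I+L$, by $s_0^2I+s_0K+L$, or by $s_0^2I+(1+\rho s_0)L$, respectively. Each of these matrices belongs to $\mathcal M(D)$.

(2) Let $\bar A$ be the average of the Jacobian over the segment from $\bar x$ to $x$. Then $-\bar A\in\mathcal M(D)$ and $-\bar A(x-\bar x)=Bd$. Thus $x-\bar x$ is an $m$-profile in $\ker C$. ∎

In the terminology of [1], part (1) says that the defense is almost successful.

## 6. Further Discussion on the Number of Sensors

The lower bounds in this section use bidirectional networks. They hold for all real matrices $C$, whether nonnegative or not.

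### 6.1. The Logarithm Is Necessary

**Theorem 6.1.** *Let $q\ge1$ and $\ell\ge2$. Every $m$-successful matrix has at least $q\ell$ rows*

1. *for $m=2q$, on a certain planar network with $2q(2^\ell-1)$ nodes;*
2. *for $m=8q$, on a certain 3-connected planar network with $3q(2^\ell-1)$ nodes.*

Thus the order of Theorem 4.5(2) is optimal in the worst case.

*Proof.* Both networks consist of $q(2^\ell-1)$ layers.

In (1), a layer is a pair of vertices, and consecutive layers are completely joined. This graph is drawn in the plane as nested rhombi. Let $u_i$ equal $(1,-1)$ on layer $i$ and zero elsewhere.

In (2), layer $i$ is a triangle $\{(i,j):j\in\mathbb Z_3\}$, and $(i,j)$ is joined to $(i+1,j)$ and $(i+1,j+1)$. This is a planar triangulation. Let $u_i$ equal $(1,1,-1)$ on layer $i$ and zero elsewhere.

In both cases each sign class of $u_i$ is connected and is adjacent to both sign classes of $u_{i+1}$. Let $I$ be a nonempty union of at most $q$ intervals, and let $x=\sum_{i\in I}t_iu_i$ with all $t_i\ne0$. Each maximal interval of $I$ contributes two nodal domains. It contributes no one-sided zero in (1), and at most six in (2). By Lemma 3.2(3), $x$ is an $m$-profile, so $Cx\ne0$.

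Consequently, some $Cu_i$ with $i\in I$ lies outside the span of the others indexed by $I$. Otherwise every index would occur in a linear dependence, and a generic combination of these dependences would have all $t_i\ne0$.

Start with all layers, divided into $q$ intervals of length $2^\ell-1$. Repeatedly choose such an index $i$, and replace its interval by the longer of the two parts left after deleting $i$. Each step lowers the rank of $\{Cu_i:i\in I\}$. Emptying one interval takes at least $\ell$ steps. Hence $\operatorname{rank}C\ge q\ell$. ∎

### 6.2. The Boundary of Logarithmic Protection

For $k\ge2$, define a graph $\Omega_k$ as follows. Take a grid with $k$ rows and $2k^3$ columns. Extend each column by a new vertex, its *port*, adjacent to its top vertex. Divide the columns into $2k^2$ groups of $k$ consecutive columns. For each group, add two *hubs*, each adjacent to all $k$ ports of the group. A group of extended columns together with its hubs is a *block*. The graph has $2k^4+2k^3+4k^2\le4k^4$ vertices.

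**Theorem 6.2.** *If the underlying graph of a bidirectional network has an $\Omega_k$ minor, then every 2-successful matrix has at least $k$ rows.*

*Proof.* Fix a model of $\Omega_k$ by disjoint connected branch sets. We may assume that every port is a single vertex. Indeed, ports have degree three and are pairwise nonadjacent. In the branch set of a port, keep the center of a tree connecting its three attachments, and move the three legs into the neighboring branch sets.

Rows, columns and blocks now denote the corresponding unions of branch sets. In block $j$, let $O_j$ be the set of ports, and let $P_j^+$ and $P_j^-$ be the branch sets of the hubs. Put $R_j=P_j^+\cup P_j^-$ and $T_j=R_j\cup O_j$.

Suppose that $C$ has $r<k$ rows. Choose $M\in\mathcal M(D)$ whose nonzero entries are algebraically independent over the field generated by the entries of $C$. This is possible because $\mathcal M(D)$ is open among matrices with its zero pattern. Define

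$$\mathcal L_j=\{x:\ Cx=0,\ (Mx)_v=0\text{ for all }v\notin T_j\}.$$

We will find an index $j$ for which the restriction map $\mathcal L_j\to\mathbb R^{R_j}$ is onto.

*Step 1: solutions that vanish on the hubs.* Let $\mathcal L_j^0$ be the kernel of this restriction, and let $J_j$ be the union of the supports of its elements. Counting equations gives $\dim\mathcal L_j^0\ge k-r$.

Restrict the defining equations to the variables in $J_j$. Their solution space is $\mathcal L_j^0$. The equations that remain are the rows of $C$ and the rows of $M$ indexed by

$$E_j=(J_j\cup N(J_j))\setminus T_j.$$

No restricted row of $M$ indexed by $v\in E_j$ lies in the span of the other restricted equations. Otherwise it would annihilate their solution space. That space has a basis over the field generated by $C$ and the other rows of $M$. By algebraic independence, each basis vector would vanish at every $u\in J_j$ with $M_{vu}\ne0$. There is such a vertex $u$, and this contradicts the definition of $J_j$.

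It follows that

$$k-r\le\dim\mathcal L_j^0\le|J_j|-|E_j|=|J_j\cap O_j|-|N(J_j)\setminus T_j|.$$

Therefore the set $Y_j=(O_j\setminus J_j)\cup(N(J_j)\setminus T_j)$ has at most $r$ elements. Note that $N(J_j)\subseteq Y_j\cup R_j$.

Since $r<k$, the set $Y_j$ misses some row and some extended column of block $j$. The port of that column belongs to $J_j$. This column, this row and all blocks other than $j$ that are missed by $Y_j$ form a connected set avoiding $Y_j\cup R_j$. Hence $J_j$ contains every such block.

*Step 2: choosing a block.* Say that blocks $i\ne j$ conflict if $Y_i$ meets block $j$ or $Y_j$ meets block $i$. Every subgraph of the conflict graph has average degree at most $2r$, so this graph is $(2r+1)$-colorable. It thus has an independent set $I$ with $|I|\ge2k^2/(2r+1)>r$. For distinct $i,j\in I$ we have $T_i\subseteq J_j$.

Suppose that the restriction map fails to be onto for every $j\in I$. Then for each $j\in I$ some nonzero vector $h_j$ supported on $R_j$ annihilates $\mathcal L_j$. We can write

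$$h_j=C^\top\lambda_j+M^\top z_j,\qquad z_j=0\text{ on }T_j.$$

Restrict this identity to the coordinates in $J_j$, where $h_j$ vanishes. The independence proved in Step 1 gives $z_j=0$ on $E_j$. Thus $z_j$ vanishes on $J_j\cup T_j$, which contains $T_I=\bigcup_{i\in I}T_i$.

Since $|I|>r$, there is a nontrivial relation $\sum_{j\in I}\alpha_j\lambda_j=0$. The vector $z=\sum_j\alpha_jz_j$ vanishes on $T_I$, while $M^\top z=\sum_j\alpha_jh_j$ vanishes outside $T_I$. The principal submatrix of $M$ on $V\setminus T_I$ is invertible, so $z=0$. Then $\sum_j\alpha_jh_j=0$, which is impossible because the $h_j$ have disjoint supports.

*Step 3: the attack.* For some $j$ there is therefore a vector $x\in\mathcal L_j$ equal to $1$ on $P_j^+$ and to $-1$ on $P_j^-$. By Lemma 3.2(1), every nodal domain of $x$ meets $T_j$, and every one-sided zero lies in $T_j$. Each port in $O_j$ is adjacent to both $P_j^+$ and $P_j^-$. Hence $x$ has exactly two nodal domains and no one-sided zero. By Lemma 3.2(3), it is a nonzero 2-profile in $\ker C$. ∎

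We can now state the dichotomy.

**Theorem 6.3.** *Let $\mathcal G$ be a minor-closed class of graphs, and let $m\ge2$. Let $\sigma_m(\mathcal G,n)$ be the maximum of $\sigma_m(D)$ over digraphs with at most $n$ vertices whose underlying graph belongs to $\mathcal G$.*

1. *If $\mathcal G$ omits some shallow vortex grid, then $\sigma_m(\mathcal G,n)=O(m^2\log n)$, with a constant depending only on $\mathcal G$. If $\mathcal G$ also contains all planar graphs, then $\sigma_m(\mathcal G,n)=\Theta(\log n)$ for each fixed $m$.*
2. *Otherwise, $\sigma_m(\mathcal G,n)\ge\lfloor(n/4)^{1/4}\rfloor$.*

*Proof.* Part (1) follows from Corollary 4.4 and Theorem 6.1(1). For part (2), by Theorem 6.2 it suffices to show that $\Omega_k$ is a minor of $\mathcal S_{2k^3}$.

Divide the columns of $\mathcal S_{2k^3}$ into consecutive quadruples, one for each crossing. With the columns of a quadruple numbered $1,\dots,4$, it contains the disjoint paths

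$$(1,1),(3,1),(3,2),(4,2)\qquad\text{and}\qquad(1,2),(2,2),(2,1),(4,1).$$

Over $k$ consecutive quadruples these concatenate into two disjoint paths, which we contract to the two hubs of a block. On each of the cycles $r=3,\dots,k+3$, contract every quadruple to a vertex. The vertices obtained for $r=3$ are adjacent to both hubs of their block and serve as ports. The other $k$ cycles supply the rows. Deleting the surplus edges and vertices leaves $\Omega_k$. ∎

## 7. Examples

**Example 7.1.** Consider the bidirectional product of a cycle and a path, each on $N\ge3$ vertices. Place sensors on all $N$ nodes of an interior copy of the cycle. A vector that is positive on one side of this cycle, negative on the other and zero on it is a 2-profile by Lemma 3.2(3). For suitable weights, two attacks therefore disturb every unmeasured node without being detected. In contrast, Theorem 4.5 places at most $114/\varepsilon$ sensors, in triples, that detect every real-exponent attack on two nodes that disturbs $\varepsilon N^2$ nodes. This number does not depend on $N$.

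**Example 7.2.** Deleting one hub from each block of $\Omega_k$ leaves a planar graph, on which $O(\log k)$ sensors defeat two attacks. Restoring these hubs, a vanishing fraction of the nodes, raises the requirement to at least $k$. Nonplanarity alone does not have this effect. Since $K_7$ is a minor of $\mathcal S_{18}$ [8], the logarithmic bound holds for all networks with no $K_7$ minor.

## 8. Conclusion

We have studied how many aggregate sensors protect a stable positive system against $m$ non-oscillating attacks when the weights and the attacked nodes are unknown. On planar digraphs, and on every minor-closed class that omits a shallow vortex grid, $O(m^2\log n)$ sensors suffice. On every other minor-closed class, polynomially many are needed against two attacks. For 3-connected planar networks with two-way links, the optimal worst-case order is $m\log(2n/m)$. It remains open whether this order is attained on all planar digraphs, and whether the matrices of Theorem 4.1 can be computed efficiently and made robust to noise.
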